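# FIXED SAMPLE SIZES ARE NOT MINIMAX FOR EQUAL-TAILED FIXED-WIDTH CONFIDENCE INTERVALS FOR A MULTIPLE REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Summary

Consider intervals of width $2d$ for $m(x)=\mathrm E[Y|X=x]$, $x\in R^p$. Each end point may err with asymptotic probability at most $\varepsilon<1/2$, uniformly over a Hölder or Taylor class of known order $\beta$ and known radius. Under local conditions on the design and the errors we construct a three-stage rule whose expected sample size, as $d\to0$, is at most $1-\gamma$ times the size that any nonsequential procedure needs under normal errors, for some $\gamma>0$.

This rests on a converse to the Stein–Wald theorem. For a continuous linear functional on a closed convex symmetric class in Gaussian white noise, a fixed observation time is minimax for such intervals if and only if the class contains the whole line through its least favourable element.

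For Taylor classes with $\beta\le2$ and Hölder classes with $\beta\le1$ we also find the largest possible saving as $\varepsilon\to0$. The factor $z^2$ in the fixed sample size, $z=\Phi^{-1}(1-\varepsilon)$, becomes $z^2-b+\log(1+b)+o(1)$, where $b=p/(p+2\beta)$. This last result holds for ordinary coverage $1-\varepsilon$ as well.

*Key words and phrases*: Regression function, sequential confidence intervals, asymptotic efficiency, minimax expected sample size, Stein–Wald theorem.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^p\times R$, and put $m(x)=\mathrm E[Y|X=x]$. We wish to stop at a time $N=N(d)$ and report an interval $[\hat m-d,\hat m+d]$ for $m(x)$, using as few observations as possible.

For a normal mean with known variance, Stein and Wald [15] proved that a fixed sample size minimizes the maximum expected sample size. Sequential sampling then serves only to learn the variance. Accordingly, Chow and Robbins [4] call a rule asymptotically efficient when it matches the fixed size that one would use if the variance were known.

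Isogai [9] carried their rule over to $m(x)$, using recursive kernel estimators under second-order smoothness, and proved asymptotic consistency. He assumes the condition of Anscombe [1],

$$N(d)/n(d)\to1\quad\text{in probability, with } n(d)\text{ nonrandom},\tag{1.1}$$

and removes the bias by undersmoothing. This leaves open how small $N$ can be.

For fixed sample sizes much is known. Donoho [5] found the optimal linear intervals over convex classes, and Armstrong and Kolesár [2], [3] developed them for regression. By Low [11], uniformly valid intervals cannot adapt to unknown smoothness, so we take the smoothness class as given. Sacks and Strawderman [13] showed that nonlinear estimators improve on linear ones in squared error.

On the sequential side, Efromovich [6] obtained the sharp minimax mean stopping time for integrated squared error. Minimax gains from sequential sampling are known in testing (Kiefer and Weiss [10]) and for location families with discontinuous densities (Ibragimov and Khas'minskii [8]). We know of no earlier result on whether the Stein–Wald theorem extends to a nonparametric functional such as $m(x)$.

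We show that it does not. Call an interval *equal-tailed* when both of its one-sided error probabilities are held to the same bound $\varepsilon<1/2$. Our results are the following.

1. In Gaussian white noise, for equal-tailed intervals over a closed convex symmetric class, a fixed time is minimax exactly when the original Stein–Wald problem is a least favourable subproblem (Theorem 3.1).
2. For equal-tailed intervals over Hölder and Taylor classes, of any order and in any dimension, a three-stage rule saves a fixed proportion of the observations as $d\to0$. The comparison is with every rule satisfying (1.1), even one that knows the design and the law of the normal errors (Theorem 3.2).
3. Under ordinary coverage $\alpha>1/2$ the best fixed-size kernel interval is always improved. For Taylor classes with $\beta\le2$ and Hölder classes with $\beta\le1$, all rules satisfying (1.1) are improved once $p/\beta$ is large (Theorem 3.3).
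4. For these last classes the minimax sample size is determined to second order at high confidence, under either criterion (Theorem 3.4).

The mechanism is as follows. Given that a kernel estimate falls exactly on the boundary of an error, a lack-of-fit statistic correlated with it is less dispersed than it is under *any* regression function. So it pays to sample longer when the data resemble a polynomial closely, and to stop earlier when they do not.

Section 2 contains the definitions and lemmas, and Section 3 the theorems.

## 2. Preliminaries and several lemmas

Fix $x\in R^p$, $\beta>0$ and $L>0$. Let $k$ be the largest integer smaller than $\beta$, $\Pi$ the polynomials of degree at most $k$, and $B_R$ the ball of radius $R$ about $0$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Throughout, $0<\varepsilon<1/2$ and $z=\Phi^{-1}(1-\varepsilon)$.

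The *Taylor class* $\mathcal T$ of Sacks and Ylvisaker [14] consists of the measurable $g$ such that $|g(u)-\pi_g(u)|\le|u|^\beta$ on $R^p$ for some $\pi_g\in\Pi$. The *Hölder class* $\mathcal H\subset\mathcal T$ is defined by $\|D^kg(u)-D^kg(u')\|\le|u-u'|^{\beta-k}$ in operator norm. Either class, denoted by $\mathcal G$, has the following properties.

(G1) $\mathcal G$ is convex and symmetric. It is invariant under addition of elements of $\Pi$ and under $g\mapsto s^\beta g(\cdot/s)$, $s>0$. It contains smooth compactly supported functions with any given value at $0$.

(G2) A sequence in $\mathcal G$ that is bounded in $L^2(B_1)$ has a subsequence converging to an element of $\mathcal G$, weakly in every $L^2(B_R)$ and pointwise at $0$.

For (G2), note that the $\pi_g$ stay bounded, and use weak compactness for $\mathcal T$ and the Arzelà–Ascoli theorem for $\mathcal H$.

For $M\ge1$ let $\mathcal P_M$ be the set of laws of $(X,Y)$ that satisfy the following on $|u-x|\le1/M$.

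(A1) $m(u)=Lg(u-x)$ for some $g\in\mathcal G$.

(A2) $X$ has a density $f$. Both $f$ and $v(u)=\mathrm{Var}(Y|X=u)$ lie in $[1/M,M]$, and $|f(u)-f(x)|+|v(u)-v(x)|\le M|u-x|^{1/M}$.

(A3) $\mathrm E[(Y-m(X))^4|X=u]\le M$.

For lower bounds we fix any $P_0\in\mathcal P_M$ under which $Y$ given $X=u$ is $N(0,v(u))$ on this ball. Let $\mathcal N\subset\mathcal P_M$ consist of the laws obtained from $P_0$ by adding $Lg(X-x)1\{|X-x|\le1/M\}$ to $Y$, with $g\in\mathcal G$. Put

$$h=(d/L)^{1/\beta},\qquad n_1=\frac{v(x)}{f(x)d^2h^p},\qquad Q=\inf\Big\{\int g^2:\ g\in\mathcal G,\ g(0)=1\Big\}.$$

A *rule* specifies, for each $d$, a finite stopping time $N$ and an estimate $\hat m$. Randomization is allowed. Its errors are $e_\pm=P\{\pm(\hat m-m(x))>d\}$. On a family $\mathcal P$, the rule

- is *$\varepsilon$-valid* if $\limsup_{d\to0}\sup_{\mathcal P}\max(e_+,e_-)\le\varepsilon$;
- has *coverage* $\alpha$ if $\limsup_{d\to0}\sup_{\mathcal P}(e_++e_-)\le1-\alpha$;
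- has *cost* $\limsup_{d\to0}\sup_{\mathcal P}\mathrm E_P[N]/n_1$.

Coverage $1-\varepsilon$ implies $\varepsilon$-validity, which implies coverage $1-2\varepsilon$.

In the *Gaussian model* one observes

$$U_t(a)=t\langle a,g\rangle+W_t(a),\qquad t\ge0,$$

for $a$ in a Hilbert space. Here $W$ is centred Gaussian with $\mathrm{Cov}(W_s(a),W_t(a'))=\min(s,t)\langle a,a'\rangle$. The target is a linear functional $Tg$, and the errors of an estimate $\hat T$ are $P_g\{\pm(\hat T-Tg)>d\}$.

The first lemma is Donoho's [5]. We include the short proof.

**LEMMA 2.1.** *Let $\mathcal F$ be convex and symmetric, $T$ linear, and $0<d<\sup_{\mathcal F}T$. Suppose that $g^*$ minimizes a Hilbert seminorm over $\{g\in\mathcal F:Tg\ge d\}$ and that $s=\|g^*\|>0$. Then $Tg^*=d$ and $\inf\{\|g\|:g\in\mathcal F,\ Tg>d\}=s$. Moreover, some positive multiple $K$ of $g^*$ satisfies*

$$|\langle K,g\rangle-Tg|\le d-s\|K\|\qquad\text{for all }g\in\mathcal F.$$

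PROOF. If $Tg^*>d$, shrinking $g^*$ would reduce its norm. The function $y\mapsto\inf\{\|g\|:g\in\mathcal F,\ Tg\ge y\}$ is convex, vanishes at $0$ and is finite near $d$. Hence it is continuous at $d$ and has a subgradient $\lambda>0$ there. Thus $\|g\|\ge s+\lambda(Tg-d)$ on $\mathcal F$.

Apply this to $g^*+t(g-g^*)$ and differentiate at $t=0$. We get $\langle g^*,g\rangle/s-s\ge\lambda(Tg-d)$. Take $K=g^*/(\lambda s)$ and use symmetry. ∎

The next lemma is the source of the improvement. Let $W_t$ and $V_t$ be standard Brownian motions, jointly Gaussian with $\mathrm{Cov}(W_s,V_t)=\rho\min(s,t)$. Put $r=\sqrt2\,(V_{1/2}+\nu/2)$.

**LEMMA 2.2.** *Let $0<z<Z$, $0<\rho_0\le1$ and $\nu_0>0$. There are $\gamma>0$ and an even continuous function $\tau:R\to[3/4,5/4]$ such that, with $\tau=\tau(r)$:*

(i) $\mathrm E[\tau]\le1-\gamma$ *for every $\nu$;*

(ii) $P\{\pm W_\tau>a\tau\}\le\Phi(-a)-\gamma$ *whenever $z\le a\le Z$, $|\rho|\ge\rho_0$ and $|\nu|\le\nu_0$;*

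(iii) $P\{\pm W_\tau>a\tau\}\le2\Phi(-a/2)$ *for all $a>0$, $\rho$ and $\nu$.*

PROOF. Since $\tau$ will be even, it suffices to treat the plus sign. Part (iii) follows from the reflection principle, because the event implies $\sup_{t\le5/4}W_t>3a/4$.

We take $\tau=1+\zeta\chi(r)$ with $\chi$ bounded and $\zeta$ small. Then

$$P\{W_\tau>a\tau\}=\mathrm E\,\Phi\big((W_{1/2}-a\tau)/\sqrt{\tau-1/2}\big).$$

The derivative of the integrand in $\tau$ at $\tau=1$ is $-W_{1/2}\sqrt2\,\varphi(\sqrt2(a-W_{1/2}))$. This is $-W_{1/2}$ times the conditional density of $W_1$ at $a$. The second derivative is $O(1+W_{1/2}^2)$. Therefore, uniformly over the compact parameter set in (ii),

$$P\{W_\tau>a\tau\}=\Phi(-a)-\zeta\varphi(a)\,\mathrm E[\chi(r)W_{1/2}\,|\,W_1=a]+O(\zeta^2).\tag{2.1}$$

Unconditionally $r$ has variance $1$. Given $W_1=a$, the pair $(r,W_{1/2})$ is normal, $r$ has mean $(\nu+\rho a)/\sqrt2$ and variance $1-\rho^2/2$, and $W_{1/2}$ has mean $a/2$. Put

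$$\chi_0(r)=1-2e^{-\lambda^2/2}\cosh(\lambda r).$$

When $\nu=0$ we have $\mathrm E[\chi_0(r)]=-1$. The normal moment generating function gives, uniformly over the parameter set,

$$\big|\mathrm E[\chi_0(r)W_{1/2}\,|\,W_1=a]-a/2\big|\le C(1+\lambda)\exp(C\lambda-\lambda^2\rho_0^2/4).$$

Fix $\lambda$ so large that this conditional expectation is at least $z/3$.

Now let $\chi=\max(\chi_0,-A)$. All moments involved are uniformly bounded. So for large $A$ the conditional expectation in (2.1) is at least $z/4$, and $\mathrm E[\chi(r)]\le-1/2$ when $\nu=0$. The last inequality persists for every $\nu$, because $\chi$ is even and nonincreasing in $|r|$. A sufficiently small $\zeta$ gives (i) and (ii). ∎

*Remark 2.1.* Let $K\ne0$, $\|w\|=1$, $t>0$ and $B(g)=\langle K,g\rangle-Tg$. The fixed-time estimate $U_t(K)/t$ has errors $\Phi(-a_\pm)$, where

$$a_\pm=\sqrt t\,(d\mp B(g))/\|K\|.\tag{2.2}$$

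Suppose that we instead compute $r=\sqrt{2/t}\,U_{t/2}(w)$, stop at $t\tau(r)$ and report $U_{t\tau}(K)/(t\tau)$. By Brownian scaling the errors become $P\{\pm W_\tau>a_\pm\tau\}$, with $\rho=\langle K,w\rangle/\|K\|$ and $\nu=\sqrt t\,\langle w,g\rangle$.

For the rest of this section, the Gaussian model has $g\in\mathcal G$, $Tg=g(0)$, $d=1$ and the inner product of $L^2(R^p)$. Only compactly supported $a$ are used.

A *kernel* is a bounded compactly supported $K$ with $\int K\pi=\pi(0)$ for all $\pi\in\Pi$. A *contrast* is a bounded compactly supported $w$ with $\int w\pi=0$ for all $\pi\in\Pi$. For these, $B(g)$ and $\langle w,g\rangle$ are bounded on $\mathcal G$. A *scheme* stops at $\tau=\tau(U_{t_0}(w))$ and reports $U_\tau(K)/\tau$. Here $\tau(\cdot)$ is bounded and continuous with $\inf\tau>t_0>0$.

**LEMMA 2.3.** *The infimum $Q$ is attained, and $0<Q<\infty$. There are kernels $K_j$ and times $t_j\to z^2/Q$ such that both errors of $U_{t_j}(K_j)/t_j$ are at most $\varepsilon$ on $\mathcal G$.*

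PROOF. By (G1), $Q<\infty$. By (G2), the minimum $Q_j$ of $\int_{B_j}g^2$ over $\{g\in\mathcal G:g(0)=1\}$ is attained at some $g_j$. It is positive, since $g_j$ is continuous at $0$. Clearly $Q_j$ increases and $Q_j\le Q$. A limit point $g$ of $(g_j)$ has $g(0)=1$ and $\int g^2\le\lim Q_j$. Hence $Q_j\to Q$, and $g$ attains $Q$.

Lemma 2.1 in $L^2(B_j)$ gives a multiple $K_j$ of $g_j1_{B_j}$ with $|B(g)|\le1-\sqrt{Q_j}\|K_j\|$ on $\mathcal G$. Being bounded on the linear space $\Pi$, the bias vanishes there, so $K_j$ is a kernel. With $t_j=z^2/Q_j$, (2.2) gives $a_\pm\ge z$. ∎

**LEMMA 2.4.** *Let $K_j$ be kernels and $(t_j)$ a bounded sequence. Suppose that both errors of $U_{t_j}(K_j)/t_j$ are at most $\varepsilon$ on $\mathcal G$. Then $\inf t_j>0$. Moreover, there is $\gamma>0$ such that, for infinitely many $j$, some scheme has $\mathrm E_g[\tau]\le(1-\gamma)t_j$ and smaller errors than $U_{t_j}(K_j)/t_j$ at every $g\in\mathcal G$.*

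PROOF. Since $a_\pm\ge z$, we have $|B(g)|\le1$ and $\|K_j\|\le\sqrt{t_j}/z$. Take a compactly supported $g_0\in\mathcal G$ with $g_0(0)=2$. Then $\langle K_j,g_0\rangle\ge1$, so $\|K_j\|\ge1/\|g_0\|$ and $\inf t_j>0$.

Along a subsequence, $K_j$ converges weakly to some $K\in L^2(R^p)$ with $\langle K,g_0\rangle\ge1$. A nonzero square-integrable function is not a polynomial. Hence there is a contrast $w$ with $\|w\|=1$ and $\langle K,w\rangle\ne0$.

In Remark 2.1, $|\rho|$ is then bounded away from $0$ along the subsequence, $\nu$ is bounded, and $z\le a_\pm\le2\sqrt{t_j}\|g_0\|$. Lemma 2.2 applies with constants that do not depend on $j$. ∎

We now turn a scheme into a rule. Let $K$ and $w$ vanish outside $B_R$, let $d$ be small, and put $\ell=\log(1/d)$.

*First stage.* Take $n_0=\lceil d^{-2}h^{-p}/\ell\rceil$ observations. To those with $X_i\in x+B_{Rh}$, fit $\tilde m\in\Pi$ by least squares, with any convention in degenerate cases. Let $\tilde f$ be their number divided by $n_0|B_{Rh}|$, and $\tilde v$ their mean squared residual. Truncate both to $[1/\ell,\ell]$, and put $\tilde n=\tilde v/(\tilde fd^2h^p)$.

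*Second and third stages.* Renumber the later observations from $1$, and set

$$S_t(a)=\frac d{\tilde v}\sum_{i\le t\tilde n}a\Big(\frac{X_i-x}h\Big)\big(Y_i-\tilde m(X_i)\big).$$

Compute $\tau=\tau(S_{t_0}(w))$, and let

$$N=n_0+\lfloor\tau\tilde n\rfloor,\qquad\hat m=\tilde m(x)+d\,S_\tau(K)/\tau.\tag{2.3}$$

This rule does not involve $M$, $f$ or $v$. Like a recursive estimator, it keeps only a fixed number of running sums.

**LEMMA 2.5.** *For the rule (2.3) and every $M$, the upper limit as $d\to0$ of the supremum over $\mathcal P_M$ of each of $e_+$, $e_-$, $e_++e_-$ and $\mathrm E[N]/n_1$ is at most the supremum over $\mathcal G$ of the corresponding quantity for the scheme. If $\tau$ is constant, then $N/n_1\to\tau$ in probability.*

PROOF. All bounds below are uniform over $\mathcal P_M$. Fix $\delta>0$ with $2\delta<\min(1/2,1/(M\beta))$. Put $\tilde g(u)=(m-\tilde m)(x+hu)/d$. By (G1), $\tilde g$ agrees on $B_R$ with an element of $\mathcal G$.

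The window contains of order $d^{-2}/\ell$ first-stage observations. By Chebyshev's inequality, their normalized Gram matrix for the rescaled monomials is well conditioned with probability $1-O(d^2\ell)$. On that event, $\tilde m$ differs on the window from the Taylor polynomial of $m$ by a bias $O(d)$ and a noise term of standard deviation $O(d\sqrt\ell)$. Further applications of Chebyshev's inequality, with (A2) and (A3), show that

$$\sup_{B_R}|\tilde g|\le d^{-\delta},\qquad|\tilde f/f(x)-1|\le d^{2\delta},\qquad|\tilde v/v(x)-1|\le d^\delta\tag{2.4}$$

outside an event of probability $O(d^\delta)$. Always $N\le C\ell^2n_1$, so that event contributes $o(1)$ to $\mathrm E[N]/n_1$. Also $n_0=o(n_1)$.

Condition on a first stage satisfying (2.4). For $a,a'\in\{K,w\}$ and bounded $t$,

$$\mathrm E[S_t(a)]=\frac{\lfloor t\tilde n\rfloor}{\tilde n}\int a(u)\tilde g(u)\frac{f(x+hu)}{\tilde f}\,du=t\langle a,\tilde g\rangle+O(d^\delta),$$

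and $\mathrm{Cov}(S_t(a),S_t(a'))\to t\langle a,a'\rangle$. The fourth moments of the summands add up to $O(d^2)$. By the invariance principle for triangular arrays under Lyapunov's condition [12], the processes $S_t(a)-t\langle a,\tilde g\rangle$ converge jointly in law to $W_t(a)$.

Take any sequence of widths $d\to0$, laws in $\mathcal P_M$ and such first stages. Pass to a subsequence along which the bounded pair $(B(\tilde g),\langle w,\tilde g\rangle)$ converges. Since

$$(\hat m-m(x))/d=B(\tilde g)+\{S_\tau(K)-\tau\langle K,\tilde g\rangle\}/\tau,$$

this error and $\tau$ converge jointly in law to those of the scheme at the limiting pair. The error of the scheme has a continuous distribution, and its joint law with $\tau$ depends continuously on the pair. The assertions follow. ∎

The remaining lemmas concern the following case.

(E) Either $\mathcal G=\mathcal T$ with $\beta\le2$, or $\mathcal G=\mathcal H$ with $\beta\le1$.

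Under (E), $\mathcal G$ contains every $1$-Lipschitz function of $|u|^\beta$. Put

$$e(u)=(1-|u|^\beta)_+,\qquad q=p/\beta,\qquad b=\frac q{q+2},\qquad\Gamma=b-\log(1+b).$$

Odd terms integrate to zero against $e$. So every $g\in\mathcal G$ with $g(0)=1$ has $\int eg\ge\int e^2$, and hence

$$Q=\int e^2=\frac{2|B_1|}{(q+1)(q+2)}.$$

Under (E) we use the inner product $Q^{-1}\int$. This only multiplies all times by $Q$. Then

$$\|e\|=1,\qquad\mu:=\langle e,1\rangle=1+q/2,\qquad\|1_{B_1}\|^2=(1+b)\mu^2.$$

We use the estimate $U_\tau(e)/(\mu\tau)$. For $g\in\mathcal G$ let $\Delta_\pm=|u|^\beta\mp(g-\pi_g)\ge0$ and $D_\pm=\langle e,\Delta_\pm\rangle$. Since $\langle e,|u|^\beta\rangle=\mu-1$, the two errors occur when

$$\pm W_\tau(e)>(1+D_\pm)\tau,\qquad\text{where }D_\pm\ge0,\quad D_++D_-=q.\tag{2.5}$$

Let $w$ be a radial contrast with $\|w\|=1$ and $|w|\le C_we$, and put $\rho=\langle w,e\rangle$. Then $\langle w,|u|^\beta\rangle=-\rho$, and so

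$$|\langle w,g\rangle\pm\rho|=|\langle w,\Delta_\pm\rangle|\le C_wD_\pm.\tag{2.6}$$

**LEMMA 2.6.** *Assume* (E) *and let $\eta>0$. For all sufficiently small $\varepsilon$ there is a scheme whose two errors add up to at most $\varepsilon$, and for which $\mathrm E_g[\tau]\le z^2-\Gamma+2\eta$, throughout $\mathcal G$.*

PROOF. Let $w$ be the normalization of $(e-\bar e)1_{B_{1-\delta}}$, where $\bar e$ is the average of $e$ on $B_{1-\delta}$. It satisfies the conditions for (2.6). As $\delta\to0$, $\rho^2\to1-\mu^2/\|1_{B_1}\|^2$. Hence $b'=\rho^2/(1-\rho^2)\to b<1$.

Let $\xi$ be standard normal. Fix $\delta$ small and $A$ large, so that $b'<1$ and the function

$$\chi(r)=\log(1+b')+\eta-b'\min(r^2,A)$$

has $\mathrm E[\chi(\xi)]\le-\Gamma+2\eta$. Put

$$t_0=z^2-A,\qquad r=U_{t_0}(w)/\sqrt{t_0},\qquad\tau=z^2+\chi(r).$$

The bound on $\mathrm E_g[\tau]$ holds for every $g$, because $\chi$ is even and nonincreasing in $|r|$.

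Consider the upper error, and put $a=1+D_+$. Change the measure by adding $ae$ to $g$. Under the new measure, $\tilde W_t=W_t(e)-at$ is a Brownian motion. By (2.6), $r$ has a mean $\bar r$ with $|\bar r|\le(C_w+1)zD_+$. Given $r$, $\tilde W_\tau$ is normal with mean $\rho\sqrt{t_0}(r-\bar r)$ and variance $\tau-\rho^2t_0$. Call its density $\theta(y|r)$. The error probability equals

$$\tilde{\mathrm E}\Big[e^{-a^2\tau/2}\int_0^\infty e^{-ay}\theta(y|r)\,dy\Big].\tag{2.7}$$

Now let $\varepsilon\to0$, so that $\varepsilon\sim\varphi(z)/z$. If $D_+\ge z^{-3/2}$, then (2.7) is at most $Cz^{-1}e^{-a^2t_0/2}=o(\varepsilon)$, uniformly.

If $D_+<z^{-3/2}$, then $\bar r\to0$ uniformly. Replacing $a$ by $1$ in the two exponentials increases (2.7). With $\xi=r-\bar r$, the quantity $z\sqrt{2\pi}\,\theta(y|r)$ converges boundedly to $\sqrt{1+b'}\,e^{-b'\xi^2/2}$. So the upper limit of (2.7) divided by $\varepsilon$ is at most

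$$\mathrm E\big[\sqrt{1+b'}\,\exp\{-\chi(\xi)/2-b'\xi^2/2\}\big]\le e^{-\eta/2}.$$

The lower error is symmetric. By (2.5), at most one of $D_\pm$ is below $z^{-3/2}$ for large $z$. Hence the two errors add up to at most $(e^{-\eta/2}+o(1))\varepsilon$. ∎

For the converse take $c_0>0$, and put

$$\psi=\min\{1,(1-(|u|^\beta-1)/c_0)_+\},\qquad g_{c,\sigma}=c\psi+\sigma e\quad(|c|\le c_0,\ \sigma=0,\pm1).$$

These are $1$-Lipschitz functions of $|u|^\beta$, and $g_{c,\sigma}(0)=c+\sigma$.

**LEMMA 2.7.** *Assume* (E) *and let $\eta>0$. There are $c_0>0$ and $\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$, every sequential procedure $(\tau,\hat T)$ whose errors are at most $\varepsilon$ at all $g_{c,\pm1}$ satisfies*

$$\sup_{|c|\le c_0}\mathrm E_{g_{c,0}}[\tau]\ge z^2-\Gamma-\eta.$$

PROOF. Write $P_c$ and $P_{c,\pm}$ for the laws under $g_{c,0}$ and $g_{c,\pm1}$. Put $\lambda=\|\psi\|$ and $b'=\lambda^2/\mu^2-1$. We have $\langle e,\psi\rangle=\mu$, and $b'\to b$ as $c_0\to0$.

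Fix $0<c_1<c_0$ and $\delta=(c_0-c_1)/2$. Let $\bar P$ be the mixture of the $P_c$ with $c$ uniform on $[-c_1,c_1]$. Consider any sequence of procedures with $\varepsilon\to0$. We may suppose that $\sup_c\mathrm E_c[\tau]\le z^2$.

*Step 1: $\tau$ is close to $z^2$.* By assumption, $P_{c,+}\{\hat T<c\}\le\varepsilon$ and $P_{c,-}\{\hat T>c\}\le\varepsilon$. The event $\{\tau<\infty,\hat T=c\}$ is null except for countably many $c$. The Neyman–Pearson lemma at time $s$ therefore gives, for almost every $c$,

$$P_c\{\tau\le s\}\le2\Phi(\sqrt s-z).$$

(Bounds of this kind at an intermediate parameter go back to Hoeffding [7].) Integrating, $\bar{\mathrm E}(z^2-\tau)_+=O(z)$, and hence $\bar{\mathrm E}|\tau-z^2|=O(z)$.

Define $\tilde c=U_\tau(e)/(\mu\tau)$, $\hat c=U_\tau(\psi)/(\lambda^2\tau)$ and

$$G=\{z^2/2\le\tau\le2z^2,\ |\tilde c|\le c_1+\delta\}.$$

Under $P_c$, $\tilde c-c=W_\tau(e)/(\mu\tau)$. By the reflection principle and the bound above, $\bar P(G^c\cap\{\tau\le2z^2\})$ is exponentially small in $z^2$. Thus

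$$\bar P(G)\to1,\qquad\bar{\mathrm E}[(\tau-z^2)1_{G^c}]\ge-o(1).\tag{2.8}$$

Let $w$ be the unit vector along $e/\mu-\psi/\lambda^2$, a vector of squared norm $b'/\lambda^2$. With $\xi=U_\tau(w)/\sqrt\tau$ we have $\lambda^2\tau(\tilde c-\hat c)^2=b'\xi^2$.

Since $w\perp\psi$, $U_t(w)$ is a standard Brownian motion under every $P_c$. So $\bar{\mathrm E}(U_\tau(w)-U_{z^2}(w))^2=\bar{\mathrm E}|\tau-z^2|=o(z^2)$. Also $z^2/\tau$ tends to $1$ in probability and is at most $2$ on $G$. Consequently

$$\bar{\mathrm E}[\xi^21_G]\to1.\tag{2.9}$$

*Step 2: change of measure.* On $G$, the likelihood ratio at time $\tau$ of $P_c$ to its value at $c=0$ is

$$l_c=l_{\hat c}\exp\{-\lambda^2\tau(c-\hat c)^2/2\}.$$

That of $P_{c,\pm}$ to $P_c$ is $\exp\{\pm\mu\tau(\tilde c-c)-\tau/2\}$. Add the two error bounds and integrate over $|c|\le c_0$. Whatever $\hat T$ is, this gives

$$4c_0\varepsilon\ge\mathrm E_{c=0}\Big[1_Ge^{-\tau/2}\int_{-c_0}^{c_0}l_c\,e^{-\mu\tau|\tilde c-c|}\,dc\Big].$$

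The likelihood ratio of $\bar P$ is at most $l_{\hat c}\sqrt{2\pi/(\lambda^2\tau)}/(2c_1)$. It follows that $\bar{\mathrm E}[\Lambda]\le c_0/c_1$, where

$$\Lambda=1_G\,\frac{e^{-\tau/2}}{2\varepsilon}\sqrt{\frac{\lambda^2\tau}{2\pi}}\int_{-\delta}^{\delta}\exp\{-\mu\tau|y|-\lambda^2\tau(\tilde c-\hat c+y)^2/2\}\,dy.$$

Pair $y$ with $-y$ and use $\cosh\ge1$. The integral is then at least $(1-o(1))\,2(\mu\tau)^{-1}e^{-b'\xi^2/2}$, uniformly on $G$. Since $\varepsilon\sim\varphi(z)/z$, on $G$ we obtain

$$2\log\Lambda\ge\log(1+b')-b'\xi^2-(\tau-z^2)-\log(\tau/z^2)-o(1).$$

Apply $\log y\le y-1$ to $\Lambda$ and to $\tau/z^2$. On $G$,

$$(1+z^{-2})(\tau-z^2)\ge\log(1+b')-b'\xi^2+2-2\Lambda-o(1).$$

Taking expectations and using (2.8) and (2.9),

$$\liminf\,(\bar{\mathrm E}[\tau]-z^2)\ge\log(1+b')-b'-2(c_0/c_1-1).$$

Let $c_1\uparrow c_0$, with $c_0$ chosen so small that $b'-\log(1+b')<\Gamma+\eta$. ∎

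## 3. Main results

We begin with the converse to the Stein–Wald theorem.

**THEOREM 3.1.** *In the Gaussian model, let $\mathcal F$ be a closed convex symmetric subset of a separable Hilbert space. Let $T$ be linear on its span and continuous on $\mathcal F$, and let $0<d<\sup_{\mathcal F}T$. Let $g^*$ be the element of least norm in $\{g\in\mathcal F:Tg\ge d\}$, and put $t^*=z^2/\|g^*\|^2$. Consider the procedures whose two errors are each at most $\varepsilon$ throughout $\mathcal F$.*

(i) *The least nonrandom observation time is $t^*$.*

(ii) *If $\mathcal F$ contains the line $\{\theta g^*:\theta\in R\}$, then every such procedure has $\sup_{\mathcal F}\mathrm E_g[\tau]\ge t^*$.*

(iii) *Otherwise some two-stage procedure of this kind has $\sup_{\mathcal F}\mathrm E_g[\tau]<t^*$.*

PROOF. (i) Put $s=\|g^*\|>0$. For the $K$ of Lemma 2.1 and $t=t^*$, (2.2) gives $a_\pm\ge z$. Conversely, if $g\in\mathcal F$ and $Tg>d$, the sign of $\hat T$ tests $g$ against $-g$ with both errors at most $\varepsilon$. At a fixed time $t$ this forces $\sqrt t\,\|g\|\ge z$. Let $\|g\|\downarrow s$.

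(ii) This is the theorem of Stein and Wald in continuous time. Give $g=\theta g^*/s$ the prior $\theta\sim N(0,A^2)$. The posterior at $\tau$ is normal with precision $\tau+A^{-2}$, and the half-width on the scale of $\theta$ is $s$. The function $y\mapsto\Phi(-\sqrt y)$ is convex, so

$$2\varepsilon\ge2\,\mathrm E\,\Phi\big(-s\sqrt{\tau+A^{-2}}\big)\ge2\Phi\big(-s\sqrt{\mathrm E[\tau]+A^{-2}}\big).$$

Let $A\to\infty$.

(iii) Separate a point $\theta g^*\notin\mathcal F$ from $\mathcal F$. By symmetry, this gives a unit vector $w$ such that $\langle w,g\rangle$ is bounded on $\mathcal F$ and $\langle w,g^*\rangle\ne0$. In Remark 2.1, with $K$ and $t^*$ as in (i), $\rho\ne0$, $\nu$ is bounded, and $z\le a_\pm\le2d\sqrt{t^*}/\|K\|$. Lemma 2.2 gives the procedure. ∎

In case (iii) the optimal linear fixed-time procedure is even inadmissible. The two-stage procedure has a smaller expected time and smaller values of both errors at every $g\in\mathcal F$.

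We return to regression. The Chow–Robbins benchmark is

$$n^*(d)=\frac{z^2}Q\,n_1=\frac{z^2}Q\,\frac{v(x)}{f(x)}\,L^{p/\beta}d^{-2-p/\beta}.$$

**THEOREM 3.2.** *Let $\mathcal G$ be $\mathcal H$ or $\mathcal T$, with any $\beta>0$ and $p\ge1$, and let $0<\varepsilon<1/2$.*

(i) *If a rule is $\varepsilon$-valid on $\mathcal N$ and satisfies (1.1) under $P_0$, then $\liminf_{d\to0}n(d)/n^*(d)\ge1$. This covers every fixed-sample procedure. The constant $1$ is approached by rules satisfying (1.1) that are $\varepsilon$-valid on every $\mathcal P_M$.*

(ii) *There are $\gamma>0$ and a three-stage rule that, for every $M$, is $\varepsilon$-valid on $\mathcal P_M$ and satisfies*

$$\limsup_{d\to0}\ \sup_{P\in\mathcal P_M}\mathrm E_P[N]/n^*(d)\le1-\gamma.$$

PROOF. (i) Suppose that $n(d)\le(1-2\eta)n^*(d)$ along a sequence, where $0<\eta<1/2$. Put $n=\lfloor(1-\eta)n^*(d)\rfloor$. Choose $s>1$ with $(1-\eta)s^{2\beta+p}<1$, and let $g^*$ attain $Q$. Let $P_\pm\in\mathcal N$ have the regression functions

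$$m_\pm(u)=\pm s^\beta d\,g^*\big((u-x)/(sh)\big),\qquad|u-x|\le1/M.$$

Let $J$ be the sum of $m_+(X_i)^2/v(X_i)$ over those $i\le n$ with $X_i$ in this ball. By dominated convergence,

$$\mathrm E[J]\to(1-\eta)s^{2\beta+p}z^2<z^2.$$

Given the design, the log likelihood ratio of $P_\pm$ to $P_0$ for $n$ observations is $N(-J/2,J)$ under $P_0$. Since $J$ is tight, $P_\pm^n$ is contiguous to $P_0^n$. Now $P_0\{N>n\}\to0$, and so $P_\pm\{N>n\}\to0$.

The event $\{N\le n,\ \hat m>0\}$ thus tests $P_-$ against $P_+$ with both errors at most $\varepsilon+o(1)$. But the errors of any test add up to at least $2\,\mathrm E\,\Phi(-\sqrt J)\ge2\Phi(-\sqrt{\mathrm E[J]})$, whose limit exceeds $2\varepsilon$. This is a contradiction.

The last assertion of (i) follows from Lemmas 2.3 and 2.5 with constant $\tau$.

(ii) Apply Lemma 2.4 to the sequence of Lemma 2.3. For some large $j$ we get a scheme with errors at most $\varepsilon$ and $\sup_g\mathrm E_g[\tau]\le(1-\gamma)t_j\le(1-\gamma/2)z^2/Q$. Apply Lemma 2.5 and rename $\gamma$. ∎

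By Fatou's lemma, it follows that no $\varepsilon$-valid rule satisfying (1.1) under $P_0$ is asymptotically minimax on $\mathcal N$. In particular this applies to $\mathcal H$ with $\beta=2$, that is, to regression functions with a given bound on their second derivatives.

We turn to ordinary coverage $\alpha$. Let $t_{\rm lin}$ be the infimum of the times $t$ at which some kernel estimate $U_t(K)/t$ has $e_++e_-\le1-\alpha$ on $\mathcal G$ in the Gaussian model on $L^2(R^p)$. Then $t_{\rm lin}n_1$ is the sample size of the optimal bias-aware kernel interval, in the sense of [5] and [3].

**THEOREM 3.3.** *Let $1/2<\alpha<1$ and $\varepsilon=1-\alpha$.*

(i) *For $\mathcal G=\mathcal H$ or $\mathcal T$ and any $\beta$ and $p$, there are $\gamma>0$ and a three-stage rule with coverage $\alpha$ and cost at most $(1-\gamma)t_{\rm lin}$ on every $\mathcal P_M$.*

(ii) *There are $\gamma>0$ and $q_0$, depending only on $\alpha$, with the following property. If* (E) *holds and $p/\beta\ge q_0$, then some three-stage rule has coverage $\alpha$ and cost at most $(1-\gamma)z^2/Q$ on every $\mathcal P_M$. It therefore improves on every rule that has coverage $\alpha$ on $\mathcal N$ and satisfies (1.1) under $P_0$.*

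PROOF. (i) Lemma 2.3 at level $\varepsilon/2$ shows that $t_{\rm lin}<\infty$. Apply Lemma 2.4 to a sequence of kernel estimates with the required coverage and $t_j\to t_{\rm lin}$. Both errors decrease at every $g$, so the coverage is preserved. Lemma 2.5 finishes the proof.

(ii) Under the probability measure proportional to $e(u)\,du$, the variable $e$ has the Beta$(2,q)$ distribution. Let $w=e$ where $e$ exceeds its median, and $w=-e$ elsewhere. This is a radial contrast with $\|w\|=1$ and $C_w=1$. Its correlation $\rho$ with $e$ is the mean absolute deviation of that distribution about its median, divided by its mean. As $q\to\infty$, $\rho$ tends to the corresponding positive ratio for the Gamma$(2)$ distribution. So $\rho\ge\rho_0>0$ for all large $q$.

Use Remark 2.1 with time unit $z^2$. By (2.5) and (2.6), $a_\pm=z(1+D_\pm)$ and $|\nu|\le\min(a_+,a_-)$. Choose $Z>z$ with $2\Phi(-Z/2)<\varepsilon$, and apply Lemma 2.2 with $\nu_0=Z$. Each error is at most

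$$\varepsilon'=\max\{\varepsilon-\gamma,\ 2\Phi(-Z/2)\}<\varepsilon,$$

and neither $\gamma$ nor $\varepsilon'$ depends on $q$.

One of $a_\pm$ is at least $z(1+q/2)$. By Lemma 2.2 (iii), the corresponding error is below $\varepsilon-\varepsilon'$ for large $q$. Lemma 2.5 gives the rule, and Theorem 3.2 (i) gives the comparison. ∎

Our last theorem identifies the largest possible saving at high confidence.

**THEOREM 3.4.** *Assume* (E)*, and put $b=p/(p+2\beta)$ and $\Gamma=b-\log(1+b)>0$. For every $\eta>0$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$.*

(i) *Some three-stage rule has coverage $1-\varepsilon$ and cost at most $(z^2-\Gamma+\eta)/Q$ on every $\mathcal P_M$.*

(ii) *Every rule that is $\varepsilon$-valid on $\mathcal N$, with any number of stages, satisfies*

$$\liminf_{d\to0}\ \sup_{P\in\mathcal N}\mathrm E_P[N]/n_1\ge(z^2-\Gamma-\eta)/Q.$$

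PROOF. Part (i) follows from Lemmas 2.6 and 2.5.

For (ii), take $c_0$ and $\varepsilon_0$ from Lemma 2.7. Suppose that $\sup_{\mathcal N}\mathrm E[N]\le tn_1/Q$ along a sequence $d\to0$. For small $d$, the functions $d\,g_{c,\sigma}((u-x)/h)$ are regression functions of laws in $\mathcal N$. Given the design, they form a normal linear model in $(c,\sigma)$. We simulate this model from the Gaussian one.

Fix $\Delta>0$, and divide the observations into blocks of size $n'=\lfloor\Delta n_1/Q\rfloor$. Let $H$ be the Gram matrix of $(\psi,e)$, which is positive definite. The conditional information matrix of a block converges in probability to $\Delta H$, since its entries have variance $O(d^2)$. An increment of the Gaussian model over a time $(1+\Delta)\Delta$ has information $(1+\Delta)\Delta H$.

Draw the covariates of a block from their known law. Suppose that the information of the block is at most $(1+\Delta)\Delta H$. Then its responses can be generated with exactly the right distribution. Indeed, estimate $(c,\sigma)$ from the increment by least squares, form the fitted values, and add independent normal noise with the complementary covariance matrix. That matrix is nonnegative definite precisely because of the bound on the information. Responses outside the ball $|u-x|\le1/M$ are drawn from $P_0$.

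Run the rule on the simulated blocks. Stop at the end of the block in which it stops, and report $\hat m/d$. Stop with an arbitrary answer if a block has too much information, or after $j_0$ blocks. By Markov's inequality, this Gaussian procedure has errors at most $\varepsilon+t/(j_0\Delta)+o(1)$ at all $g_{c,\pm1}$. Its expected time is at most $(1+\Delta)(t+\Delta)+o(1)$ at all $g_{c,0}$.

Apply Lemma 2.7 at a level $\varepsilon'\in(\varepsilon,\varepsilon_0)$, with $j_0$ large and $d$ small. Then let $\varepsilon'\downarrow\varepsilon$ and $\Delta\downarrow0$. We obtain $t\ge z^2-\Gamma-\eta$. ∎

**COROLLARY 3.1.** *Let $\mathcal G=\mathcal T$ and $\beta=2$. Among rules with coverage $\alpha$ on $\mathcal N$, the infimum of $\limsup_{d\to0}d^{2+p/2}\sup_{\mathcal N}\mathrm E[N]$ is*

$$\frac{(p+2)(p+4)}{8|B_1|}\,\frac{v(x)L^{p/2}}{f(x)}\Big\{\Phi^{-1}(\alpha)^2-\frac p{p+4}+\log\frac{2p+4}{p+4}+o(1)\Big\}\qquad\text{as }\alpha\to1.$$

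*For rules satisfying (1.1) under $P_0$, the expression in braces cannot be smaller than $\Phi^{-1}(\alpha)^2$.*

PROOF. Put $q=p/2$ in Theorems 3.4 and 3.2 (i). ∎

*Remark 3.1.* The saving is a proportion of the sample that does not vanish as $d\to0$, but it is modest. The constant $\Gamma$ increases with $p/\beta$ from $0$ to $1-\log2$, and it is to be compared with $z^2$.

Two questions remain open. We have not found the exact minimax cost at a fixed level. Under ordinary coverage, we have improved on all fixed-sample procedures, including nonlinear ones, only in case (E) with $\alpha$ near $1$ or $p/\beta$ large.
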